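# Robust Instability Does Not Bound the Firing Rate: A Construction for the FitzHugh–Nagumo Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust instability radius (RIR) of an equilibrium is used as a margin for sustained oscillation. We ask whether any part of this margin also guarantees the strength of the oscillation. Consider the uncertain FitzHugh–Nagumo model of Hara, Iwasaki and Hori, and assume that its unique nominal equilibrium is an unstable focus at which the recovery variable is nonzero. We construct stable rational perturbations of arbitrarily small $H_\infty$ norm under which the model has an exponentially stable periodic orbit with arbitrarily small firing rate and RMS amplitude. The orbit attracts an open part of the unstable manifold of the equilibrium, although its basin may be small. Two guarantees for periodic orbits do survive: the peak amplitude is bounded below under the small-gain condition, and so is the RMS amplitude when the norm of the perturbation is small relative to the reciprocal of its order.

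## I. Introduction

A biological oscillator has to do more than avoid rest. A pacemaker neuron, for example, has to fire often enough. A robustness analysis should therefore say how much activity is left when the model is perturbed.

Hara, Iwasaki and Hori [1] introduced the RIR as the smallest $H_\infty$ norm of a stable perturbation that stabilizes an unstable system. For a FitzHugh–Nagumo (FHN) neuron they computed that the equilibrium, which moves with the perturbation, stays unstable up to the norm $0.118$. Later work treats general moving equilibria [2], conditions for tightness of the small-gain bound [3], discrete-time systems [4], and networks [5]. In this approach, instability and ultimate boundedness yield oscillation in the sense of Yakubovich [6], a notion that involves no rate and no mean power. Dominance theory gives more structure, but for a restricted class of fast uncertainties [7].

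It is natural to try to improve [1] by giving up part of the margin in exchange for a quantitative conclusion. One might expect, for instance, that below a tenth of the margin every stable oscillation keeps some fixed fraction of the nominal firing rate. To our knowledge, no such bound has been proved or ruled out.

We rule it out for every positive radius and every positive fraction. The assumptions are that the nominal equilibrium is an unstable focus and that the recovery variable is nonzero there. Both hold for the parameters in [1]. The perturbations are stable, rational and time-invariant, and the nearly silent orbits are exponentially stable. We also give two elementary lower bounds that show what can still be guaranteed.

The construction uses three classical ideas. The first is pulse compression, from chirp radar [8]. The second is Winfree's topological argument that a suitable stimulus stops an oscillator [9], which we use together with Ważewski's exit map [10]. The third is the occurrence of stable periodic orbits near saddle-focus homoclinic loops [11], [12]. The new point is that a feedback of arbitrarily small $H_\infty$ norm can generate the large stimulus from the neuron's own spikes, and so create such a loop.

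**Notation:** $\mathbf{RH}_\infty$ is the set of stable proper real rational functions, $\|\cdot\|$ is the $H_\infty$ norm, and $\|\cdot\|_1$ is the $L_1$ norm. Convolution is written $*$, and $\langle\cdot\rangle$ is the mean over a period. The constant $C$ may change from line to line.

## II. Robustness Radii for Oscillations

The uncertain FHN model of [1] is
$$c\dot v=\psi(v)-(1+\delta(s))w,\qquad \tau\dot w=v+\alpha-\beta w, \tag{1}$$
where $\psi(v)=v-v^3/3+i$, $c,\tau>0$, $0<\beta<1$, and $\delta\in\mathbf{RH}_\infty$ is realized minimally. If $e:=\delta(0)>\beta-1$, there is a unique equilibrium $(\bar v,\bar w)$. The deviations $x=v-\bar v$ and $y=w-\bar w$ satisfy
$$c\dot x=\gamma x+f(x)-y-u,\qquad \tau\dot y=x-\beta y, \tag{2}$$
with $u=\delta y$, $\gamma=1-\bar v^2$ and $f(x)=-\bar vx^2-x^3/3$. Equivalently,
$$d(s)y=f(x)-u,\qquad d(s):=(cs-\gamma)(\tau s+\beta)+1. \tag{3}$$
The small-gain bound on the RIR of the linearization is $\varrho_e:=\min_\omega|d(j\omega)|$.

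**Assumption 1.** For $\delta=0$, the roots of $d$ are nonreal with positive real part, and $\bar w\ne0$.

We measure a nonconstant periodic solution in three ways. Its *peak amplitude* is $\max|x|$, and its *RMS amplitude* is $\langle x^2\rangle^{1/2}$. For any fixed thresholds $v_1<v_2$, its *firing rate* is the number of passages of $v$ from below $v_1$ to above $v_2$ per unit time.

For $a>0$, let $\rho_{\rm peak}(a)$, $\rho_{\rm rms}(a)$ and $\rho_{\rm rate}(a)$ be the infimum of $\|\delta\|$ over those $\delta$ for which (1) has an exponentially orbitally stable nonconstant periodic solution whose respective measure is below $a$. Any guarantee of level $a$ that covers all stable oscillations is confined to the corresponding radius.

## III. Preliminaries

### A. Estimates for the Planar System

Let Assumption 1 hold, and regard $u$ in (2) as an arbitrary input. All constants in this subsection can be chosen uniformly for $(\tau,\beta,\bar v)$ near their nominal values.

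Put $E=cx^2+\tau y^2$ and $\kappa=\beta/(2\tau)$. Let $E_\Delta$ be the same quadratic form evaluated on the difference of two solutions whose inputs differ by $\Delta u$. The quartic term in $xf(x)$ and the bound $\psi'\le1$ give
$$\dot E\le-4\kappa E+C+u^2,\qquad \dot E_\Delta\le(3/c)E_\Delta+(\Delta u)^2. \tag{4}$$

Let $\Lambda=\lambda+j\nu$, with $\lambda,\nu>0$, be a root of $d$. Define $z\in\mathbb C$ by $x=\Re z$ and $y=\Re[z/(\tau\Lambda+\beta)]$. Then, for a constant $b\neq0$,
$$\dot z=\Lambda z+b(f(x)-u). \tag{5}$$
Choose $r\in(0,1]$ so that $|bf'(x)|\le\lambda/2$ for $|x|\le r$. Put $D=\{|z|\le r\}$ and $u_0=\lambda r/(2|b|)$. In $D$ we have $\frac{d}{dt}|z|^2\ge\lambda|z|^2-2|b||z||u|$. Thus **the circle $\partial D$ can only be crossed outward, and transversally, while $|u|<u_0$**. Moreover, if $z\in D$ on $[t,t']$, then
$$\int_t^{t'}|z|^2\le\frac2\lambda|z(t')|^2+\frac{4|b|^2}{\lambda^2}\int_t^{t'}u^2. \tag{6}$$
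Differentiating (5) shows that (6) also holds with $(\dot z,\dot u)$ in place of $(z,u)$.

By (4), the solutions with $u=0$ that are bounded in the past lie in a fixed set $\{E\le C\}$. Let $M$ bound $|f|$ within distance one of this set.

### B. Lower Bounds on the Amplitude

The first bound is a standard harmonic balance estimate.

**Proposition 1.** *If $e>\beta-1$ and $\|\delta\|<\varrho_e$, the peak amplitude $P$ of every nonconstant periodic solution satisfies*
$$|\bar v|P+\frac{P^2}{3}\ \ge\ \min_\omega\frac{|d(j\omega)|-\|\delta\|}{|j\omega\tau+\beta|}>0.$$

*Proof:* By (3), $f(x)$ is the output of $(d+\delta)/(\tau s+\beta)$ with input $x$. Apply Parseval's identity and $|f(x)|\le(|\bar v|P+P^2/3)|x|$. □

**Proposition 2.** *Under Assumption 1 there are $\varepsilon_0,a_0>0$ such that, if $\delta$ has order $N$ and $(2N+1)\|\delta\|\le\varepsilon_0$, every nonconstant periodic solution has RMS amplitude at least $a_0$.*

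*Proof:* The peak-to-peak gain of $\delta$ is at most $|\delta(\infty)|$ plus twice the sum of its Hankel singular values [13]. Hence it is at most $\varepsilon_0$. For small $\varepsilon_0$, (4) then bounds all periodic solutions uniformly and gives $|u|<u_0$. A periodic solution therefore cannot meet $\partial D$.

If it stayed in $D$, (6) would give $\langle|z|^2\rangle\le C\varepsilon_0^2\langle|z|^2\rangle$, so $z=0$. Thus $|z|>r$ at all times. The claim follows from $\langle y^2\rangle\le\langle x^2\rangle/\beta^2$. □

## IV. Worst-Case Analysis

### A. Idea: Pulse Compression

The perturbation has two main parts. A slow low-pass filter of small gain turns the mean of the spike train into a drifting current. The firing frequency then sweeps a narrow band $I$ over a long time $1/\mu$. A second filter is matched to this sweep. Its $H_\infty$ norm is $O(\sqrt\mu)$, yet it compresses the sweep into a pulse whose size does not depend on $\mu$. The pulse returns the neuron to its unstable equilibrium.

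Only pulses with spectrum in $\pm I$ can be made in this way. The following lemma shows that they suffice.

**Lemma 1.** *In the setting of Section III-A, there is $R>r$ with the following property. For every bounded open interval $I\subset(0,\infty)$ there are functions*
$$K_\zeta(\ell)=\int_I\hat K_\zeta(\omega)e^{j\omega\ell}\,d\omega,\qquad \zeta\in\mathbb C,\ |\zeta|\le R,$$
*with $\hat K_\zeta$ varying continuously in a finite-dimensional subspace of $C_c^\infty(I)$, such that:*

*(a) $|K_\zeta(\ell)|\le u_0/4$ for $\ell\ge1$.*

*(b) Let $z$ solve (5) and be bounded in the past. If $|u-\Re K_\zeta|\le1$ on $(-\infty,1]$, then $|z(1)-\zeta|<R-r$. If $|u-\Im K_\zeta|\le1$ there, then $|z(1)|>r$.*

*Proof:* There are continuous inputs $u^\zeta$, supported in $[0,1]$ and continuous in $\zeta$, that steer $z(0)=0$ to $z(1)=\zeta$. Indeed, use (3) with a quintic $y$ such that $y,\dot y,\ddot y$ vanish at $0$. The values $y(1),\dot y(1)$ are fixed by $\zeta$, and $\ddot y(1)$ is chosen to make $u^\zeta(1)=0$.

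Put $\varpi(\ell)=\min(1,e^{\kappa\ell})$, and suppose $\varpi|u-u^\zeta|\le2$ on $(-\infty,1]$. The first inequality in (4) bounds $z(0)$. The second then gives $|z(1)-\zeta|\le M_1$, with $M_1$ independent of $\zeta$. Set $R=M_1+2r$. Both claims follow if
$$\sup_\ell\ \varpi\,|K_\zeta-u^\zeta-ju^R|\le\min(1,u_0/4).$$

By a partition of unity in $\zeta$, it remains to show that functions of the stated form are dense in the space $\{K:\varpi K\in C_0(\mathbb R)\}$. An annihilating functional is given by a finite measure $\mathsf m$ such that $\int e^{j\omega\ell}\varpi\,d\mathsf m$ vanishes for $\omega\in I$. This function of $\omega$ is holomorphic for $0<\Im\omega<\kappa$ and continuous up to the real axis. By Schwarz reflection it vanishes identically, so $\mathsf m=0$. □

The frequency sweep requires a nondegenerate cycle.

**Lemma 2.** *Fix $c$. For a dense set of $(\tau,\beta,\bar v)$ with $\tau>0$ and $0<\beta<1$, every cycle of (2) with $u=0$ has the following properties. It is hyperbolic, the mean and the first harmonic of $x$ on it are nonzero, and its frequency has nonzero derivative with respect to a constant input $u$.*

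The proof is in Appendix A. The small change of parameters needed to reach this set will be absorbed into $\delta$.

### B. Stable Oscillations with Vanishing Activity

**Theorem 1.** *Let Assumption 1 hold and let $\varepsilon>0$. There are $\delta_n\in\mathbf{RH}_\infty$ with $\|\delta_n\|<\varepsilon$, of order bounded in $n$ and with a common static gain, for which the equilibrium of (1) is hyperbolic and unstable, and (1) has a nonconstant periodic solution of period $T_n\to\infty$ such that:*

*(i) it is exponentially orbitally stable and attracts a nonempty relatively open subset of the unstable manifold of the equilibrium;*

*(ii) $\displaystyle\sup_n\int_0^{T_n}(|x|+|\dot x|)\,dt<\infty$.*

*The firing rates are thus $O(1/T_n)$ and the RMS amplitudes are $O(T_n^{-1/2})$. In particular,*
$$\rho_{\rm rate}(a)=\rho_{\rm rms}(a)=0\quad\text{for every }a>0.$$

The proof occupies Appendices B–D. It uses Lemmas 1 and 2 to create a homoclinic orbit, and then unfolds that orbit with two parameters.

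## V. Application to Neuronal Dynamics

The parameters in [1] are $c=1$, $\tau=10$, $\alpha=0.7$, $\beta=0.8$ and $i=0.4$. The nominal equilibrium solves $\bar v^3/3+\bar v/4+0.475=0$. Hence $-0.91<\bar v<-0.90$, $0.17<\gamma<0.19$ and $\bar w<0$. In
$$d(s)=10s^2-(10\gamma-0.8)s+(1-0.8\gamma),$$
the first bracket lies in $(0.9,1.1)$ and the second exceeds $0.84$. Assumption 1 therefore holds.

The margin computed numerically in [1] is $\min_e\max(|e|,\varrho_e)\approx0.118$. On any closed ball of smaller radius, Proposition 1 gives a uniform lower bound on the peak amplitude. So $\lim_{a\to0}\rho_{\rm peak}(a)$ is at least the full margin. By Theorem 1, no positive part of the margin carries over to the firing rate or the RMS amplitude. The perturbed neuron produces a burst of oscillations close to a cycle of the planar model, and then remains near its unstable equilibrium for as long as we please.

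Proposition 2 shows that such perturbations must have order at least $(\varepsilon_0/\varepsilon-1)/2$ once the RMS amplitude is below $a_0$. Tests with small perturbations of low order cannot reveal the effect.

## VI. Conclusion

Under Assumption 1, no $H_\infty$ bound on the uncertainty guarantees a positive firing rate or RMS amplitude for all stable oscillations of the FHN model. A guarantee of either kind needs further information, such as a bound on the order or on the peak-to-peak gain. The theorem does not claim that the constructed orbit has a large basin or is the only attractor. It gives no upper bound on the order in terms of $\varepsilon$, and it leaves the case of an unstable node open.

## Appendix

### A. Proof of Lemma 2

Put $q=v\sqrt{\tau/(c\beta)}$ and use the time $\beta t/\tau$. Eliminating $y$ from (2) with $u=0$ gives
$$q''+(q^2-A)q'+G(q)=G(\bar q),\qquad G(q)=q^3/3+Bq, \tag{7}$$
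where $A=\tau/(c\beta)-1$ and $B=(1/\beta-1)\tau/(c\beta)>0$. The map $(\tau,\beta,\bar v)\mapsto(A,B,\bar q)$ is a diffeomorphism onto $\{A>-1,\ B>0\}$. A constant input changes only $\bar q$, with nonzero derivative. We fix $B$ and prove the claim for almost every $(A,\bar q)$.

*Parametrization of the cycles.* We use the method of rotated vector fields [14]. Let $L=\{q>\bar q,\ q'=0\}$. We claim that for each $a>0$ and each $\bar q$, exactly one value $A(a,\bar q)$ makes the orbit through $(\bar q+a,0)$ closed.

Call $A$ *outward* if this orbit first returns to $L$ farther out. Call it *inward* if the orbit returns closer or never returns. Every $A\le0$ is inward, because the energy $q'^2/2+\int_{\bar q}^q(G-G(\bar q))$ decreases.

Both properties are open in $A\ge0$. This is clear when the orbit returns. If it does not, boundedness and the Poincaré–Bendixson theorem force it to converge to a stable node. Nearby orbits then enter a small trapping neighborhood before any return.

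Large $A$ are outward. Otherwise, since the equilibrium repels, there would be a cycle with $\max q\le\bar q+a$. On it $\langle(q^2-A)q'^2\rangle=0$, so $\min q<-\sqrt A$. On its rising arc,
$$\frac{dq'}{dq}=A-q^2-\frac{G(q)-G(\bar q)}{q'}.$$
For large $A$, integration over $[-\sqrt A,\bar q]$ gives $q'\ge1$ at $\bar q$. The right side then stays positive up to $\bar q+a$, a contradiction.

Hence some $A$ gives a closed orbit. At any such value, the derivative of the return point with respect to $A$ is a positive multiple of $\int_0^T q'^2\exp\big(\int_0^t(q^2-A)\big)dt>0$, where $T$ is the period. Every such value is therefore an isolated transition from inward to outward, so there is only one. By the implicit function theorem, $A$, $T$ and $\langle q\rangle$ are analytic on the connected set $\{(a,\bar q):a>0\}$.

*Nondegeneracy.* A cycle is hyperbolic exactly when $A_a\neq0$. By Sard's theorem, all cycles are hyperbolic for almost every $(A,\bar q)$. For the mean and the frequency, it suffices to show that neither $\langle q\rangle-\bar q$ nor $A_aT_{\bar q}-A_{\bar q}T_a$ vanishes identically. Their zero sets are then null, and so are the images of these sets in the $(A,\bar q)$ plane.

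By the Hopf bifurcation theorem, $A$ and $T$ extend smoothly to $a=0$. There $A=\bar q^2$, and $\omega:=2\pi/T$ satisfies $\omega^2=A+B$. For small cycles around $\bar q=1$, the identity $\langle G(q)\rangle=G(\bar q)$ and strict convexity give $\langle q\rangle<\bar q$.

If the Jacobian vanished identically, $T$ would be constant along the curve $A=1$ that leaves $(a,\bar q)=(0,1)$. Some cycle would then have $\omega^2=A+B$. Let $q_n$ be its Fourier coefficients. Solving (7) for the Fourier coefficients of $q^3$ and inserting them in $\langle q^3q'\rangle=0$ gives Groszkowski's identity [15],
$$\sum_{n\ge1}\frac{n^2(A+B-n^2\omega^2)}{1+n^2\omega^2}|q_n|^2=0.$$
Thus $q_n=0$ for $n\ge2$. The third harmonic of (7) then gives $q_1^3=0$, a contradiction.

Finally, $q'$ changes sign exactly twice per period. It is not orthogonal to a trigonometric polynomial of degree one with the same signs, so $q_1\ne0$. □

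### B. Reduction of Theorem 1

System (1) is a scalar nonlinear equation in feedback with the linear block $(1+\delta)/(\tau s+\beta)$. The conclusions about the equilibrium and the periodic solution do not depend on which Hurwitz realization of this block is used. Indeed, uncontrollable states decay autonomously, and unobservable states do not feed back.

Choose $(\tau',\beta',\bar v')$ as in Lemma 2, close to the nominal values, and write
$$1+\delta=(1+\delta')\frac{\tau s+\beta}{\tau's+\beta'}.$$
The linear block is then that of the primed model with perturbation $\delta'$. Its equilibrium voltage is $\bar v'$ if $\delta'(0)=e':=\beta'\psi(\bar v')/(\bar v'+\alpha)-1$. Since $\bar w\ne0$, we have $e'\to0$ as the primed values approach the nominal ones. Also, $\|\delta\|$ is small when $\|\delta'\|$ and the parameter change are small.

We now drop the primes. Thus Lemma 2 applies, and we must impose $\delta(0)=e$, where $|e|$ is as small as we wish compared with the constants of Section III-A.

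Choose $a_1,a_2,\ldots\in[6\lambda,7\lambda]$ so that $\lambda,a_1,a_2,\ldots$ are linearly independent over $\mathbb Q$. Let $\mathcal W$ be the space of finite real sums $W=\sum C_l/(s+a_l)$ of relative degree at least three. We take
$$\delta=\frac{dW}{1-W},\qquad W\in\mathcal W,\qquad W(0)=W_0:=\frac{e}{d(0)+e}.$$
If $\|dW\|$ is small, then $\|W\|<1$ and $\delta$ is small in $\mathbf{RH}_\infty$. The closed loop may be realized as (5) together with
$$\dot\xi_l=-a_l\xi_l+f(x),\qquad u=\sum C_l\xi_l. \tag{8}$$
To see this, use the states $y$ and $\xi_l-cx$. They form a linear system driven by $x$, in which $u=W(dy+u)$. Its characteristic polynomial is a multiple of $(\tau s+\beta)(1-W)\prod(s+a_l)$, which is Hurwitz. The eigenvalues of (5), (8) at the origin are $\Lambda$, $\bar\Lambda$ and the $-a_l$.

*Every real $k\in C_c^\infty(0,\infty)$ is a limit of impulse responses from $\mathcal W$ in the norm $|k|_*:=\|k\|_1+\|\dot k\|_1+\|\ddot k\|_1$.* Indeed, the functions $e^{-a_lt}$, $l\ge3$, span a dense subspace of $L_1(0,\infty)$, because the Laplace transform of an annihilator would have accumulating zeros. Approximate $(\frac d{dt}+a_1)(\frac d{dt}+a_2)k$ by them, and apply $1/((s+a_1)(s+a_2))$. A small error in the static gain can be corrected with a fixed element of $\mathcal W$.

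### C. Construction of a Homoclinic Orbit

Write $F(t)=f(x(t))$. Estimates below are uniform in the parameters $\theta$ and $\zeta$, and constants are independent of $\mu$.

**Step 1: The cycle.** For $u=0$, all orbits leaving the origin converge to the innermost cycle $\Gamma_0$, which is hyperbolic and attracting. For constant inputs $|U|\le U_0$ it continues to a cycle $\Gamma_U$ of frequency $\omega(U)$. The asymptotic phase $\Theta(z,U)$ is smooth near $\Gamma_0$ [16]. On $\Gamma_U$ write $F=\sum F_n(U)e^{jn\Theta}$.

By Lemma 2 and (3), $m:=F_0(0)\ne0$ and $F_1(0)\ne0$. Choose $U_0\le1/2$ so that, on $[-U_0,U_0]$,
$$F_1\,\omega'\ne0,\qquad |F_0-m|\le|m|/5,\qquad \max\omega<2\min\omega. \tag{9}$$

We use the standard tracking estimate obtained from a transverse Lyapunov function. Let $u=U(t)+\tilde u$, where $|U|\le U_0$ and $|\dot U|+|\tilde u|\le\epsilon$ with $\epsilon$ small. If $z$ starts within $\epsilon$ of $\Gamma_U$, then $\vartheta=\Theta(z,U)$ satisfies
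$$\operatorname{dist}(z,\Gamma_U)\le C\epsilon,\qquad \dot\vartheta=\omega(U)+\Theta_U\dot U+O(|\tilde u|). \tag{10}$$

Label the solutions with $u=0$ that leave the origin by $z^0\sim e^{j\theta+\Lambda t}$ as $t\to-\infty$. They approach $\Gamma_0$ exponentially. Hence $\int_{-\infty}^tF^0$ equals $m(t-t_\theta)$, plus a zero-mean periodic function, plus an exponentially decaying term. Here $t_\theta$ is continuous in $\theta$.

Shift each solution in time so that $t_\theta=0$, and write its leading term as $z_\theta e^{\Lambda t}$. Then
$$F^0-m\mathbf 1_{t>0}\ \text{ has a bounded second primitive.} \tag{11}$$
For large $t$ its phase is $\varphi(\theta)+\omega(0)t$. The closed curve $\theta\mapsto z^0(t)$ winds once around the origin for every $t$, so $\varphi$ takes all values modulo $2\pi$.

**Step 2: The filter.** Fix a small $\eta>0$ with $M\eta/|m|<U_0$. Let $V(\sigma)$ be smooth, equal to $0$ for $\sigma\le2$ and to $\eta$ for $\sigma\ge3$, with $V'>0$ on $(2,3)$. Put $\phi=V'/m+\phi_0$, where $\phi_0$ is a smooth bump of one sign in $[8,9]$ chosen so that $\int\phi=W_0$. Then $\|\phi\|_1\le2\eta/|m|+|W_0|$ is as small as we wish. We require $M\|\phi\|_1\le u_0/4$.

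Let $\bar\Theta(U)$ be the mean of $\Theta_U$ over $\Gamma_U$, and define
$$\Phi(\sigma)=\int_0^\sigma\omega(V),\qquad \vartheta_\mu(t)=\frac{\Phi(\mu t)}{\mu}+\int_0^{\mu t}\bar\Theta(V)V'.$$
On $J=\{\eta/3<V<2\eta/3\}$, $|\Phi''|$ is bounded below. Apply Lemma 1 with $I=\Phi'(J)$. A change of variable gives $h_\zeta\in C_c^\infty(J)$ with
$$K_\zeta(\ell)=\int h_\zeta(\sigma)F_1(V(\sigma))e^{j\Phi'(\sigma)\ell}\,d\sigma.$$

For small $\mu>0$, set $t_1=7/\mu$, $t_*=t_1+1$ and
$$k_1(t)=\mu\phi(\mu t),\qquad k_2(t_1-t)=\mu\,\Re\big[h_\zeta(\mu t)e^{-j\vartheta_\mu(t)}\big].$$
The kernel $k_2$ is supported in $[4/\mu,5/\mu]$. The Fourier transforms of $k_2$, $\dot k_2$ and $\ddot k_2$ are integrals over $J$ with phases $(\omega\sigma\pm\Phi(\sigma))/\mu$ and amplitudes bounded in $C^1$. By van der Corput's second-derivative test, they are $O(\sqrt\mu)$ uniformly in $\omega$. Repeated integration by parts gives $\int k_2=O(\mu^5)$.

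The $h_\zeta$ span a finite-dimensional space. By Appendix B, there are therefore $W_\zeta\in\mathcal W$, continuous in $\zeta$ and with a common finite set of poles, such that $W_\zeta(0)=W_0$ and the impulse response is
$$k=k_1+k_2+k_3,\qquad |k_3|_*\le\mu^4.$$
Consequently
$$\|dW_\zeta\|\le d(0)\|\phi\|_1+O(\sqrt\mu), \tag{12}$$
which is as small as we wish.

Consider the solutions of (5), (8) that leave the origin, given by
$$z(t)=z_\theta e^{\Lambda t}+b\int_{-\infty}^te^{\Lambda(t-t')}(F-k*F)(t')\,dt'.$$
On a sufficiently negative half-line, this equation is a contraction in the norm $\sup e^{-\lambda t}|z|$. Its solution is continuous in $(\theta,\zeta)$. Since $\int|k|e^{-2\lambda t}dt=O(\mu^4)$, we have $z-z^0=O(\mu^4e^{2\lambda t})$ for $t\le0$.

Put $u_l=k_l*F$ for $l=1,2,3$. We argue up to the first time at which $|F|=1/\mu$, so that $|u_3|\le\mu^3$. The bounds below show that this time is not reached on the intervals considered.

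**Step 3: The sweep.** On $[0,1/\mu]$, the inputs $u_1$ and $u_2$ are exponentially small. The transition matrices of the variational equation along $z^0$ are bounded for $t\ge t'\ge0$. Hence $z-z^0=O(\mu^2)$ on this interval.

For $t\le3/\mu$, the inputs $u_1$ and $u_2$ depend only on times up to $1/\mu$, and $u_2$ is still exponentially small. By (11) and $\|\ddot k_1\|_1=O(\mu^2)$, we obtain $u=V(\mu t)+O(\mu^2)$. Apply (10) from time $1/\mu$, and remove the zero-mean part of $\Theta_U$ by one integration by parts. This gives
$$F(t)=\sum_nF_n(V(\mu t))e^{jn(\varphi+\vartheta_\mu(t))}+O(\mu),\qquad 1\le\mu t\le3. \tag{13}$$

**Step 4: The pulse.** We have $u_2(t_1+\ell)=\Re S(\ell)$, where
$$S(\ell)=\mu\int h_\zeta(\mu t)e^{-j\vartheta_\mu(t)}F(t+\ell)\,dt.$$
We claim that, uniformly for $\ell\le1$,
$$S(\ell)-e^{j\varphi}K_\zeta(\ell)\to0\qquad(\mu\to0). \tag{14}$$
It suffices to consider sequences along which $\mu\ell$ has a limit $\varsigma\in[-\infty,0]$.

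Suppose $\varsigma=0$. Put $\omega_\mu(\sigma)=\int_0^1\Phi'(\sigma+\mu\ell t')\,dt'$, so that $\omega_\mu\to\Phi'$ in $C^2$. Insert the uniformly convergent series (13). Up to $o(1)$, its $n$th term contributes
$$e^{jn\varphi}\int h_\zeta F_n(V)\exp j\big[(n-1)\vartheta_\mu(\sigma/\mu)+n\ell\omega_\mu(\sigma)\big]d\sigma.$$
For $n\ne1$, the phase is $\mu^{-1}[(n-1)\Phi+o(1)]$ in $C^2$, so the integral tends to zero. For $n=1$ and bounded $\ell$, the contribution is $e^{j\varphi}K_\zeta(\ell)+o(1)$. For $n=1$ and $|\ell|\to\infty$, both it and $K_\zeta(\ell)$ tend to zero by integration by parts, because $|\omega_\mu'|$ is bounded below.

Suppose $\varsigma\ne0$, so that $K_\zeta(\ell)\to0$. Replace $e^{-j\vartheta_\mu(t)}F(t+\ell)$ by its mean over $[t,t+N]$. This changes $S$ by $O(\mu N)$.

Fix $\sigma=\mu t\in J$ with $\sigma+\varsigma\ne0$. On the window, the first factor approaches a sinusoid of frequency $\omega(V(\sigma))$. The second approaches either zero or the signal of a cycle $\Gamma_U$ with $U\ne V(\sigma)$. By (9), no harmonic of that cycle has frequency $\omega(V(\sigma))$. The window mean is thus bounded, and its modulus has upper limit at most $C(\sigma)/N$. Letting $\mu\to0$ and then $N\to\infty$, Fatou's lemma and dominated convergence give $S\to0$. This proves (14).

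**Step 5: The solution up to $t_*$.** Choose $\ell_0$, independent of $\mu$, so that $|K_\zeta|$ is small on $(-\infty,-\ell_0]$. On $[1/\mu,t_1-\ell_0]$, as long as $|F|\le M$, we have
$$|u_1|\le M\eta/|m|+o(1)<U_0,\qquad \dot u_1=O(\mu).$$
By (14), estimate (10) applies with $U=u_1$ and $\tilde u=u_2+u_3$. It keeps $z$ near $\Gamma_0$, so $|F|\le M$ persists. On $[t_1-\ell_0,t_*]$, (14) and (4) bound the solution independently of $\mu$. Thus
$$|u(t_1+\ell)-\Re(e^{j\varphi}K_\zeta(\ell))|\le1\qquad(\ell\le1). \tag{15}$$

For $\mu t$ in a compact subset of $(0,7)$, we have $u_2\to0$. By Step 3 and (10), the solution on bounded windows approaches a motion on $\Gamma_{u_1}$. By (9), the local means of $F/m$ are then at least $4/5-o(1)$. Since $V'\ge0$, it follows that
$$u_1\ge3\eta/4\qquad(3\le\mu t\le7). \tag{16}$$

**Step 6: No second pulse.** We claim that, for small $\mu$ and all $t\ge t_*$,
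$$z\in D\text{ on }[t_*,t]\quad\Longrightarrow\quad|u(t)|<u_0. \tag{17}$$
Under this hypothesis $F$ is bounded up to time $t$, and $|F|\le M$ outside $[t_1-\ell_0,t_*]$. Hence $|u_1|+|u_3|\le u_0/4+O(\mu)$. By Lemma 1(a), it suffices to extend (14) to $\ell=t-t_1$. The case $\varsigma=0$ is unchanged, so let $\varsigma\in(0,\infty]$.

The part of $S$ that involves $F$ before $t_*$ tends to zero by the window argument of Step 4. Indeed, by the monotonicity of $V$ and by (16), the cycle seen at slow time $\sigma+\varsigma<7$ has $U$ bounded away from $V(\sigma)$.

The rest of $S$ involves an interval $Q$ of length at most $1/\mu$ on which $z\in D$. There $\dot u=\dot k_2*F+O(\mu)$. The convolution uses $F$ on an interval of length at most $2/\mu$, and $\dot k_2$ has $L_2$ gain $O(\sqrt\mu)$. Hence $\int_Q\dot u^2=O(1)$.

Since $\|k\|_1=O(1)$, the derivative $\dot z$ is bounded. The derivative form of (6) now gives $\int_Q|\dot z|^2=O(1)$, and so $\int_Q|\dot F|=O(\mu^{-1/2})$. Integration by parts against $e^{-j\vartheta_\mu}$ shows that this part of $S$ is $O(\sqrt\mu)$. This proves (17).

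**Step 7: Choice of $\zeta$.** Fix a small $\mu$, and take $\theta$ with $\varphi(\theta)=0$. Suppose that for every $\zeta$ the solution is outside $D$ at some time $t\ge t_*$. Assign to $\zeta$ the value of $z/|z|$ at the first $t\ge t_*$ with $|z|\ge r$. By (17), exits are transversal, so this is a continuous map from the disc $|\zeta|\le R$ to the circle. By (15) and Lemma 1(b), it has degree one on $|\zeta|=R$. This is impossible.

Fix a $\zeta$ for which the solution stays in $D$. Put $W=W_\zeta$ and
$$\mathcal S=\{\theta:\ z(t)\in D\text{ for all }t\ge t_*\}.$$
This set is closed and nonempty. By (15) and Lemma 1(b), it omits every $\theta$ with $\varphi(\theta)=-\pi/2$. It therefore has a boundary point $\theta_*$.

For $\theta\in\mathcal S$, (17) implies $|z|<r$ for $t\ge t_*$. Since $|f|\le\lambda|z|/(2|b|)$ in $D$, (6) gives
$$\int_{t_*}^t|z|^2\le C'+\|W\|^2\int_{t_*}^t|z|^2$$
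with $C'$ independent of $t$. Hence $z\in L_2$. As $\dot z$ is bounded, $(z,\xi)\to0$. Every $\theta\in\mathcal S$ thus gives a homoclinic orbit.

### D. Proof of Theorem 1

**Two unfolding directions.** Consider the homoclinic solution with $\theta=\theta_*$, and let a hat denote the two-sided Laplace transform. Since $e^{-\Lambda t}z\to0$ as $t\to\infty$,
$$z_{\theta_*}+b(1-W(\Lambda))\hat F(\Lambda)=0.$$
Hence $\hat F(\Lambda)\neq0$.

Vary the kernel in a direction $k^\circ\in L_1(0,\infty)$, keeping $z_{\theta_*}$ fixed. Write the first variation of $z$ as $e^{\Lambda t}\chi(t)$. It satisfies
$$|\chi(t)-\chi_0(t)|\le C\int_{-\infty}^t|f'(x)||\chi|,\qquad \chi_0(t):=-b\int_{-\infty}^te^{-\Lambda t'}(k^\circ*F)\,dt'.$$
The function $f'(x(t))$ is integrable on $\mathbb R$. By Gronwall's inequality, $\mathcal M(k^\circ):=\chi(\infty)$ is a bounded real-linear map from $L_1$ to $\mathbb C$, and $\sup|\chi-\chi_0|\le C\int|f'(x)||\chi_0|$.

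Take a real $k_0\in C_c^\infty(0,\infty)$ with $\int k_0=0$ and $\hat k_0(\Lambda)\ne0$. Put $k^\circ=e^{\lambda L}k_0(\cdot-L)$. As $L\to\infty$, $\chi_0$ stays bounded and tends to zero pointwise. Therefore
$$\mathcal M(k^\circ)=-b\,e^{-j\nu L}\hat k_0(\Lambda)\hat F(\Lambda)+o(1).$$
Since $\nu\ne0$, these values span $\mathbb C$ over $\mathbb R$. By Appendix B, there are $W_1,W_2\in\mathcal W$ with zero static gain whose images under $\mathcal M$ are independent. We use the family $W+p_1W_1+p_2W_2$ with small $p\in\mathbb R^2$, adding the necessary states to (8).

**Linearizing coordinates.** We use Sternberg's theorem with parameters [17]. Suppose a smooth family of vector fields has, at $p=0$, a hyperbolic equilibrium at which no eigenvalue is a nonnegative integer combination of the eigenvalues with coefficient sum at least two. Then a local change of coordinates, of any prescribed finite smoothness jointly in the state and $p$, makes the family linear.

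The choice of the $a_l$ excludes such combinations, and our eigenvalues do not depend on $p$. After a further linear change, we have $C^3$ coordinates in which
$$\dot{\tilde z}=\Lambda\tilde z,\qquad \dot{\tilde\xi}=-\mathbf a\tilde\xi,\qquad \mathbf a=\operatorname{diag}(a_l),$$
and $(z,\xi)=(\tilde z,0)+O(|\tilde z|^2)$ on $\tilde\xi=0$.

Take the section $\tilde z=r_0e^{j\theta}$ with small $r_0$. After a fixed rotation of the label $\theta$, its points with $\tilde\xi=0$ lie on the solutions of Appendix C when $p=0$. For a large fixed $t_2$, let $(Z,H)(\theta,\tilde\xi,p)$ be the time-$t_2$ map in these coordinates. Then $Z(\theta_*,0,0)=0$.

At this point $Z_p$ is invertible. Indeed, a direction in its kernel would give a variation that stays bounded as $t\to\infty$, and hence a zero of $\mathcal M$. So $Z(\theta,0,p)=0$ defines a curve $p(\theta)$ with $p(\theta_*)=0$.

If $\theta$ is near $\theta_*$ and $Z(\theta,0,0)=0$, then $\theta\in\mathcal S$. This is because the solution stays in $D$ for a finite time by continuity, and then follows the local stable manifold. Since $\theta_*$ is a boundary point of $\mathcal S$, the curve $p(\theta)$ is not constant on any neighborhood of $\theta_*$. Choose $\theta_0$ close to $\theta_*$ with $p'(\theta_0)\neq0$. Then
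$$Z_\theta=-Z_p\,p'\ne0\quad\text{at }(\theta_0,0,p(\theta_0)). \tag{18}$$

**Periodic orbits.** For large $T$, the implicit function theorem solves
$$Z(\theta_0,\tilde\xi,p)=r_0e^{j\theta_0-\Lambda T},\qquad \tilde\xi=e^{-\mathbf aT}H(\theta_0,\tilde\xi,p).$$
The solution $(\tilde\xi_T,p_T)$ is continuous in $T$ and tends to $(0,p(\theta_0))$. It defines a nonconstant periodic orbit of period $T+t_2$. The return map of this orbit is
$$\theta^+=\arg Z+\nu T^+,\qquad \tilde\xi^+=e^{-\mathbf aT^+}H,\qquad T^+=\lambda^{-1}\log(r_0/|Z|).$$
In particular,
$$\partial\theta^+/\partial\theta=\Im\big[(1-j\nu/\lambda)Z_\theta/Z\big].$$
At the fixed point, $Z_\theta$ has a nonzero limit by (18), while $\arg Z=\theta_0-\nu T$. This derivative therefore vanishes along a sequence $T\to\infty$.

For such $T$, put $\epsilon=e^{-\lambda T}$ and consider the box $|\theta-\theta_0|\le\epsilon^3$, $|\tilde\xi-\tilde\xi_T|\le\epsilon^5$. On it $|Z|$ is comparable to $\epsilon$, and $Z$ and $Z_\theta$ vary by $O(\epsilon^3)$. Since $a_l\ge6\lambda$,
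$$\frac{\partial\theta^+}{\partial\theta}=O(\epsilon),\qquad \frac{\partial\theta^+}{\partial\tilde\xi}=O(\epsilon^{-1}),\qquad \frac{\partial\tilde\xi^+}{\partial(\theta,\tilde\xi)}=O(\epsilon^5).$$
When the box is rescaled to unit size, the Jacobian is $O(\epsilon)$. The return map thus contracts the box to its fixed point. Since $\tilde\xi_T=O(\epsilon^6)$, the box contains an arc of the unstable manifold $\tilde\xi=0$. This proves (i).

The part of the orbit of duration $t_2$ is bounded uniformly in $T$. On the remaining part,
$$|x|+|\dot x|\le C\big(e^{-\lambda(T-t)}+e^{-6\lambda t}\big),\qquad 0\le t\le T.$$
This proves (ii), which in turn bounds $\max|x|$ and the number of threshold passages per period.

All the filters have static gain $W_0$ and poles in one finite set. By (12), and because $p(\theta_0)$ can be taken arbitrarily small, the corresponding perturbations in (1) have norm below $\varepsilon$. □
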